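\documentclass[onecolumn,11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\Exp}{\operatorname{Exp}}
\newcommand{\hP}{\widehat{\Phi}}
\newcommand{\hp}{\widehat{\varphi}}
\newcommand{\hG}{\widehat{G}}
\newcommand{\hW}{\widehat{W}}

\title{\LARGE\bf Optimal Communication Radius for Multi-Agent
Reinforcement Learning with General Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how far information must travel
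before a network of agents with private general utilities can find an
$\epsilon$-stationary localized policy. Policy gradient methods use
$\tO(\epsilon^{-1})$ rounds of communication between neighbors. Under spatial
correlation decay and with unrestricted local computation, we show that
$\cO(\epsilon^{-1/3}\log(1/\epsilon))$ rounds suffice on networks of
polynomial growth, and $\cO(\epsilon^{-1/3}\log(n/\epsilon))$ on bounded-degree
networks of $n$ agents. The main step obtains the guarantee of $R^2$ gradient
steps from $\tO(R)$ rounds, with no concavity assumption. We also prove three
lower bounds: (1) the exponent $1/3$ is optimal on grids of every dimension;
(2) on large expander networks, every algorithm needs $\Omega(\epsilon^{-1})$
rounds, so the dependence on $n$ cannot be removed; and (3) even on a path, the
speed-up is impossible with few shadow reward evaluations.
\end{abstract}

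\section{INTRODUCTION}

Exploration, imitation and risk-sensitive control lead to objectives that are
nonlinear in the state-action occupancy measure. These are known as
\emph{general utilities} \cite{zhang20}. In the multi-agent reinforcement
learning (MARL) version of the problem \cite{zhang22}, each agent has a private
utility of its own occupancy measure, and the team maximizes the average.

Building on \cite{qu,alfano}, Ying, Ding, Koppel and Lavaei \cite{ying}
proposed a policy gradient method for this problem in which each iteration uses
only $\kappa$-hop communication. Their analysis gives $\epsilon$-stationarity
after $\cO(\epsilon^{-1})$ iterations, up to a truncation error, and they single
out the choice of the communication radius as an important trade-off.
Stationarity remains the standard guarantee in networked MARL
\cite{ying2,murthy}. Global guarantees have been obtained under further
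structure, such as strong entropy regularization \cite{lpi,murthy}.

However, $\kappa$ describes a single iteration. Over a whole run, a private
utility can affect agents at distance of order $\kappa/\epsilon$. This total
distance is a lower bound on the number of communication rounds. It also
determines how much of the network must be retrained when one utility changes.
We ask how small it can be made by \emph{any} algorithm. Our contributions are
the following.
\begin{itemize}
\item We give an algorithm with total radius
$\cO(\epsilon^{-1/3}\log(1/\epsilon))$ on networks of polynomial growth, and
$\cO(\epsilon^{-1/3}\log(n/\epsilon))$ in general (Theorem~\ref{thm:upper}).
The utilities need not be concave. Under polynomial growth, the coupling need
not be weak.
\item We prove that radius $\Omega(\epsilon^{-1/3})$ is necessary on grids
(Theorem~\ref{thm:grid}).
\item We prove that radius $\Omega(\epsilon^{-1})$ is necessary on certain
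bounded-degree networks with $e^{\cO(1/\epsilon)}$ agents, even for linear
rewards and known dynamics (Theorem~\ref{thm:exp}). Among guarantees that are
uniform over bounded-degree networks, the exponent of policy gradient is
therefore optimal.
\item We prove that, even on a path, an algorithm cannot improve that exponent
if it sees the utilities only through a fixed polynomial number of values and
gradients, or \emph{shadow rewards} (Theorem~\ref{thm:query}).
\end{itemize}
These results concern communication. Our algorithm solves nonconvex problems
inside clusters of agents, and we do not claim that it is computationally
efficient.

To our knowledge, $\tO(\epsilon^{-1})$ was the best radius known under our
assumptions. The closest algorithm is that of Balliu et al.\ \cite{balliu}. It
finds exact local optima of discrete potential problems in $\tO(\chi^2)$ rounds,
where $\chi$ is the ratio of the largest to the smallest improvement. A gradient
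of squared norm $\epsilon$ guarantees an improvement only of order $\epsilon$,
so this corresponds to $\tO(\epsilon^{-2})$ here, although with a guarantee at
every node. We borrow their idea of repeated random clustering with a slowly
rising price for changes. The $\Omega(\epsilon^{-1})$ bounds of
\cite{carmon,sun} restrict how the objective is accessed and let the dimension
grow with $1/\epsilon$, whereas Theorem~\ref{thm:exp} does neither. The
logarithmic radius studied in \cite{shihab} concerns dynamic programming in one
MDP whose states are split among machines. Hutchcroft, Rospuskova and Tamuz
\cite{hrt} show that network geometry can obstruct efficient coordination.
Theorem~\ref{thm:exp} shows that it also slows the search for stationary points.

Several of our tools are known. The clustering is a Poisson version of the
exponential shifts of \cite{mpx}. The functional on paths is a weighted
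energy-dissipation functional \cite{wed}. The idea that a slowly varying cutoff
should cost only the square of its slope comes from the IMS localization formula
\cite{simon} and from spin-wave arguments \cite{pfister}. The main new
ingredients are a cutoff inequality along arbitrary policy paths
(Proposition~\ref{prop:loc}) and the recursion built on it
(Proposition~\ref{prop:acc}).

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm, $\operatorname{TV}$ for total
variation distance, $t\wedge u=\min\{t,u\}$ and $t_+=\max\{t,0\}$. The
exponential law of rate $\alpha$ is $\Exp(\alpha)$. Constants $c,C>0$ may change
from line to line. They may depend on $\gamma,\kappa,\Delta,q$ and on the
constants in the assumptions and growth bounds, but never on $n$, $\epsilon$ or
$R$. The notation $\tO$ hides logarithmic factors.

\section{PROBLEM FORMULATION}

We use the model of \cite{ying}, with a product initial law and the direct
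parameterization. The agents $\N=\{1,\dots,n\}$ are the vertices of a connected
graph with maximum degree $\Delta$ and distance $d(\cdot,\cdot)$. Let
$\N_i^r=\{j:d(i,j)\le r\}$. The network has \emph{polynomial growth} if
$|\N_i^r|$ is bounded by a fixed polynomial in $r$.

\paragraph{Space and Transition Decomposition}
Agent $i$ has at most $q$ states and $q$ actions. The initial law is
$\prod_i\xi_i$, and the transition kernel is $\prod_i\mathbb P_i(s_i'|s,a)$.
Each factor may depend on the entire pair $(s,a)$.

\paragraph{Policy Factorization}
Fix $\kappa\ge0$. Given the state, the agents draw their actions independently
from tables $\theta_i(a_i|s_{\N_i^\kappa})$. The set $\Theta_i$ of such tables
is a product of simplices, and $\Theta=\prod_i\Theta_i$. We write $\bar\theta$
for the uniform policy and $\nabla_j$ for the gradient in $\theta_j$, taken in
the affine hull of $\Theta_j$.

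\paragraph{Local Utility}
For $\gamma\in(0,1)$, let
$\lambda_i^\theta(s_i,a_i)=\sum_{t\ge0}\gamma^t\Pr(s_i^t=s_i,a_i^t=a_i)$. The
team maximizes
\[
F(\theta)=\frac1n\Phi(\theta),\qquad
\Phi(\theta)=\sum_{i\in\N}\varphi_i(\theta),\qquad
\varphi_i(\theta)=f_i(\lambda_i^\theta).
\]

\paragraph{Stationarity}
Define
\[
G(\theta)=\operatorname{Proj}_\Theta\big(\theta+\nabla\Phi(\theta)\big)-\theta,
\qquad \Err(\theta)=\frac1n\|G(\theta)\|^2 .
\]
A random $\theta$ is \emph{$\epsilon$-stationary} if
$\E\Err(\theta)\le\epsilon$. When the projection is inactive,
$\Err=n\|\nabla F\|^2$. The factor $n$ is needed because
$\|\nabla F\|^2=\cO(1/n)$ for every policy, by Lemma~\ref{lem:decay}. We avoid
the softmax parameterization because it makes every nearly deterministic policy
nearly stationary.

\paragraph{Communication}
The graph, the local spaces, the constants and a random seed are public. The
\emph{data} of agent $i$ are $f_i$ and an estimate of $(\mathbb P_i,\xi_i)$.

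\begin{definition}
An algorithm is \emph{$R$-local} if its output $\theta_i$ is a function of the
seed and the data of the agents in $\N_i^R$, for every $i$.
\end{definition}

These are exactly the algorithms that use $R$ rounds of messages between
neighbors, with no limit on message length or computation. This is the LOCAL
model \cite{linial} with shared randomness.

\section{Multiscale Policy Search with Truncated Paths}

\subsection{Spatial Correlation Decay Assumption}

Let $M_{ij}$ be the largest TV distance between two laws
$\mathbb P_i(\cdot|s,a)$ whose arguments differ only in $(s_j,a_j)$. Our first
two assumptions follow \cite{ying}, except that we do not require
$\rho<1/\gamma$.

\begin{assumption}\label{as:1}
There are $\beta,\rho>0$ with $\sum_j e^{\beta d(i,j)}M_{ij}\le\rho$ for all $i$.
\end{assumption}

A kernel for agent $i$ is \emph{admissible} if it satisfies this inequality.

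\begin{assumption}\label{as:2}
On $\{\lambda\ge0:\|\lambda\|_1=1/(1-\gamma)\}$, every $f_i$ satisfies
$\|\nabla f_i\|_\infty\le M_f$ and
$\|\nabla f_i(\lambda)-\nabla f_i(\lambda')\|_\infty\le
L_\lambda\|\lambda-\lambda'\|_1$.
\end{assumption}

In \cite{ying}, smoothness of $F$ is assumed. We derive it, uniformly in $n$,
from the condition that correlations decay faster than neighborhoods grow. Put
$A_\kappa=e^{\beta\kappa}\max_i|\N_i^\kappa|$ and
$\bar\rho=\max\{1,\rho A_\kappa\}$.

\begin{assumption}\label{as:3}
There are $\nu\in(0,1]$ and $Z$ such that $\gamma\bar\rho^{\,\nu}<1$ and
$\sum_j e^{-\nu\beta d(i,j)/8}\le Z$ for all $i$.
\end{assumption}

Under polynomial growth, Assumption~\ref{as:3} holds automatically: take $\nu$
small. On an arbitrary network, it holds with $\nu=1$ and $Z=2$ if
$\rho A_\kappa\le1$ and $e^{\beta/8}\ge2\Delta$. This covers all sufficiently
weak interactions of finite range.

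\begin{lemma}\label{lem:decay}
Under Assumptions~\ref{as:1}--\ref{as:3}, there is a constant $C_0\ge1$ such
that $w_{ij}=C_0e^{-\nu\beta d(i,j)/4}$ satisfies the following.
\begin{enumerate}
\item[(I)] $\|\nabla_j\varphi_i(\theta)\|\le w_{ij}$.
\item[(II)] $\|\nabla_j\varphi_i(\theta)-\nabla_j\varphi_i(\theta')\|\le
w_{ij}\sum_kw_{ik}\|\theta_k-\theta_k'\|$.
\item[(III)] Replace each $(\mathbb P_k,\xi_k)$ by an admissible kernel and an
initial law that are uniformly within $\delta_k$ of it in TV. Then
$\nabla_j\varphi_i(\theta)$ changes by at most
$w_{ij}\sum_kw_{ik}\sqrt{\delta_k}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Allow the policies and the admissible kernels to vary with time. A \emph{slot}
of agent $j$ is its initial law, its policy at one time, or its kernel at one
time. The law $p_i^t$ of $(s_i^t,a_i^t)$ is affine in each slot and depends on
at most $2t+2$ slots of each agent.

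Take two systems that differ only in slots of $j$. Couple them optimally at each
step and each agent. Let $y_k^t$ be the probability that $s_k^t$ differs between
them, and $z_k^t$ the probability that $(s_k^t,a_k^t)$ differs. For $k\ne j$,
\[
y_k^0=0,\qquad z_k^t\le\sum_{l\in\N_k^\kappa}y_l^t,\qquad
y_k^{t+1}\le\sum_lM_{kl}z_l^t,
\]
where $M$ belongs to the kernels used at time $t$. Also $y_j^t,z_j^t\le1$.
Induction gives $y_k^t\le\bar\rho^{\,t}e^{-\beta d(k,j)}$ and
$z_k^t\le A_\kappa\bar\rho^{\,t}e^{-\beta d(k,j)}$. Since
$\min\{1,x\}\le x^\nu$, changing a slot of $j$ changes $p_i^t$ in TV by at most
\[
h_{ij}^t=A_\kappa\bar\rho^{\,\nu t}e^{-\nu\beta d(i,j)}.
\]
A mixed second difference in two distinct slots, belonging to $j$ and $k$,
therefore has $\ell_1$ norm at most
$4\min\{h_{ij}^t,h_{ik}^t\}\le4(h_{ij}^th_{ik}^t)^{1/2}$. If the second slot is
a kernel or an initial law that changes by at most $\delta_k$, the norm is at
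most
\[
4\min\{h_{ij}^t,h_{ik}^t,\delta_k\}\le4(h_{ij}^th_{ik}^t)^{1/4}\delta_k^{1/2}.
\]
The first difference in such a slot has norm at most $2(h_{ik}^t\delta_k)^{1/2}$.

Each $\Theta_j$ contains a relative ball of constant radius. As $p_i^t$ is
affine in each slot, these bounds on differences also bound the corresponding
derivatives, up to constants. Sum over slots and over $t$, using
$\sum_t(t+1)^2(\gamma\bar\rho^{\,\nu})^t<\infty$. This gives
\[
\|\nabla_j\lambda_i\|\le Ce^{-\nu\beta d(i,j)},\qquad
\|\nabla_k\nabla_j\lambda_i\|\le Ce^{-\nu\beta(d(i,j)+d(i,k))/2}.
\]
For (III), replace one slot at a time, so that every intermediate system is
admissible. With $D_i=\sum_ke^{-\nu\beta d(i,k)/4}\sqrt{\delta_k}$, the change
in $\lambda_i$ is at most $CD_i$, and the change in $\nabla_j\lambda_i$ is at
most $Ce^{-\nu\beta d(i,j)/4}D_i$. All three claims now follow from
$\nabla_j\varphi_i=(\nabla_j\lambda_i)^\top\nabla f_i(\lambda_i)$ and
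Assumption~\ref{as:2}.
\end{proof}

Define
\[
\bar w_{ij}=w_{ij}(1+d(i,j))^2,\qquad
L=\Big(\max_i\sum_j\bar w_{ij}\Big)^2 .
\]
Assumption~\ref{as:3} gives $1\le L\le C$. The matrices $w$ and $\bar w$ are
symmetric and nonnegative, so their operator norms are at most $\sqrt L$.

\subsection{Truncated Utilities}

We say that the agents have \emph{$\delta$-accurate estimates} if each holds an
admissible kernel and an initial law that are uniformly within $\delta$ in TV of
its true ones. Known dynamics correspond to $\delta=0$.

Fix an integer $r\ge1$. Let $\hp_i(\theta)$ be the utility of agent $i$ in the
following system. Agents in $\N_i^r$ follow $\theta$ and their estimated
dynamics. All other agents have uniform policies, kernels and initial laws. Then
$\hp_i$ depends only on the parameters and data in $\N_i^r$. Let
$\hP=\sum_i\hp_i$, and define $\hG$ from $\hP$ as $G$ was defined from $\Phi$.

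\begin{lemma}\label{lem:trunc}
The functions $\hp_i$ satisfy (I) and (II) of Lemma~\ref{lem:decay}, and $\hP$
is $L$-smooth. With $\delta$-accurate estimates, for all $j$ and $\theta$,
\[
\|\nabla_j\hP(\theta)-\nabla_j\Phi(\theta)\|
\le C\big(\sqrt\delta+e^{-\nu\beta r/8}\big).
\]
\end{lemma}

\begin{proof}
The system that defines $\hp_i$ is admissible, so (I) and (II) apply. Summing
(II) over $i$ shows that $\nabla\hP$ has Lipschitz constant at most
$\|w\|^2\le L$.

Assumption~\ref{as:3} gives $\sum_{k\notin\N_i^r}w_{ik}\le Ce^{-\nu\beta r/8}$.
If $d(i,j)\le r$, use (II) to reset the outside policies and (III) to change the
dynamics. This gives
$\|\nabla_j\hp_i-\nabla_j\varphi_i\|\le Cw_{ij}(\sqrt\delta+e^{-\nu\beta r/8})$.
If $d(i,j)>r$, the difference is at most $w_{ij}$ by (I). Now sum over $i$.
\end{proof}

\subsection{Random Cells}

For $b\in(0,1]$, a \emph{$b$-race} is drawn from the seed as follows. Each agent
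$v$ owns an independent Poisson process on $\mathbb R$ with intensity
$e^{-u}du$. A point $u$ owned by $v$ has \emph{score} $u-b\,d(v,i)$ at agent
$i$. The point with the highest score is the \emph{winner} at $i$, and its
margin over the second highest score is the \emph{lead} $g_i$. Agents with the
same winner form a \emph{cell}. Ties have probability zero.

\begin{lemma}\label{lem:race}
Fix an agent $i$.
\begin{enumerate}
\item[(I)] We have $g_i\sim\Exp(1)$. The winner at $i$ is owned by $v$ with
probability at most $e^{-b\,d(v,i)}$.
\item[(II)] If $g_i>2b\,d(i,j)$, then $j$ is in the cell of $i$. The cell also
contains every shortest path from $i$ to the owner of its winner.
\item[(III)] There is a random vector $(\zeta_j)_{j\in\N_i^r}$, independent of
$g_i$, such that
\[
|\zeta_j|\le2b\,d(i,j),\qquad (g_j-2br)_+=(g_i+\zeta_j-2br)_+,\qquad
\E e^{\zeta_j}=1 .
\]
\end{enumerate}
\end{lemma}

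\begin{proof}
Let $Z_i=\sum_ve^{-b\,d(v,i)}\ge1$. The scores $u_1>u_2>\cdots$ at $i$ form a
Poisson process of intensity $Z_ie^{-u}du$. Their owners $v_1,v_2,\dots$ are
i.i.d.\ with law $e^{-b\,d(v,i)}/Z_i$, independently of the scores. The numbers
$Z_ie^{-u_k}$ are the arrival times of a unit-rate Poisson process. The ratio of
the first arrival time to the second is uniform on $(0,1)$ and independent of
all arrival times from the second on. Hence $g_i\sim\Exp(1)$, independently of
$(u_k)_{k\ge2}$ and of all the owners. This proves (I).

From $i$ to $j$, the $k$th score changes by
$\sigma_k=b\,(d(v_k,i)-d(v_k,j))$, and $|\sigma_k|\le b\,d(i,j)$. If $j$ lies on
a shortest path from $i$ to $v_1$, then $\sigma_1=b\,d(i,j)$. This proves (II).

For (III), let $\zeta_j=\sigma_1-\max_{k\ge2}(u_k-u_2+\sigma_k)$. These
variables are jointly independent of $g_i$. The maximum lies between $\sigma_2$
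and $b\,d(i,j)$, which bounds $|\zeta_j|$. The quantity $g_i+\zeta_j$ is the
score at $j$ of the winner at $i$, minus the best other score at $j$. If it is
positive, it equals $g_j$. Otherwise $g_j\le-(g_i+\zeta_j)\le2br$, and both
positive parts vanish. Finally, since $2br-\zeta_j\ge0$,
\[
e^{-2br}=\Pr(g_j>2br)=\Pr(g_i>2br-\zeta_j)=e^{-2br}\,\E e^{\zeta_j}.\qedhere
\]
\end{proof}

Call agent $j$ \emph{active} if $g_j>2br$. By (II), every active agent on which
$\hp_i$ depends lies in the cell of $i$. The cells can therefore optimize their
active agents separately.

\subsection{Truncated Policy Paths}

A \emph{path} from $\theta$ is a locally absolutely continuous map
$x:[0,\infty)\to\Theta$ with $x(0)=\theta$ and locally square-integrable
derivative. For $\alpha,\mu>0$, define its net gain and its value by
\[
\Gamma_\mu(x,t)=\hP(x(t))-\hP(x(0))-\mu\int_0^t\|\dot x(u)\|^2du,\qquad
J_{\alpha,\mu}(x)=\E_{T\sim\Exp(\alpha)}\Gamma_\mu(x,T).
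\]
Let $W_{\alpha,\mu}(\theta)$ be the maximum of $J_{\alpha,\mu}$ over all paths
from $\theta$. Given a race, let $\hW_{\alpha,\mu}(\theta)$ be the maximum over
paths that move only active agents.\footnote{The maxima are attained. Paths with
$J_{\alpha,\mu}\ge0$ have bounded $\int e^{-\alpha t}\|\dot x\|^2dt$, so they are
precompact for locally uniform convergence, and $J_{\alpha,\mu}$ is upper
semicontinuous. Each cell uses a fixed measurable choice of maximizer that
depends only on its own subproblem.} The constant path has value zero, so
\[
0\le\hW_{\alpha,\mu}(\theta)\le W_{\alpha,\mu}(\theta)\le\max\hP-\hP(\theta).
\]
Informally, $W_{\alpha,\mu}$ is what a central planner can gain in time
$1/\alpha$. The next proposition shows that cells of width about $1/b$ can
imitate the planner for time about $1/b^2$. Each agent follows the planner's
path and stops at a time determined by its lead. Neighbors stop at slightly
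different times, and the first-order cost of this mismatch has mean exactly
zero.

\begin{proposition}\label{prop:loc}
Suppose that $2br\le1$. For all $\theta\in\Theta$ and $\alpha,\eta,\mu>0$, a
$b$-race satisfies
\[
\E\,\hW_{\alpha,\mu}(\theta)\ \ge\ e^{-2br}\,W_{\alpha+\eta,\,\mu'}(\theta),
\qquad\text{where }\mu'=\mu+\frac{24Lb^2}{\eta}.
\]
\end{proposition}

\begin{proof}
Fix a path $x$ from $\theta$. Put $\tau_j=(g_j-2br)_+/\eta$ and
$y_j(t)=x_j(t\wedge\tau_j)$. Then $y$ moves only active agents. Every $\tau_j$
has the law of a variable $\tau$ that is $\Exp(\eta)$ with probability
$e^{-2br}$ and zero otherwise. We claim that, for every $t$,
\begin{equation}\label{eq:claim}
\E\hP(y(t))\ \ge\ \E\hP(x(t\wedge\tau))
-\frac{24Lb^2}{\eta}\,\E\int_0^{t\wedge\tau}\|\dot x\|^2 .
\end{equation}
Since $\E\int_0^t\|\dot y\|^2=\E\int_0^{t\wedge\tau}\|\dot x\|^2$, the claim
gives $\E\Gamma_\mu(y,t)\ge\E\Gamma_{\mu'}(x,t\wedge\tau)$. Averaging over
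$t\sim\Exp(\alpha)$ yields
$\E J_{\alpha,\mu}(y)\ge e^{-2br}J_{\alpha+\eta,\mu'}(x)$, which implies the
proposition.

To prove \eqref{eq:claim}, fix $t$ and set
$X(g)=x\big(t\wedge((g-2br)_+/\eta)\big)$ for $g\in\mathbb R$. Let $\|\cdot\|_*$
be the norm of $L^2((0,\infty),e^{-g}dg)$, and put $v_j=\|X_j'\|_*$. A change of
variables gives
\begin{equation}\label{eq:v}
\sum_jv_j^2=\frac{e^{-2br}}{\eta}\int_0^te^{-\eta u}\|\dot x(u)\|^2du
=\frac1\eta\,\E\int_0^{t\wedge\tau}\|\dot x\|^2 .
\end{equation}
As $X'$ vanishes below $2br$, we have $\|X_j'(\cdot+u)\|_*=e^{u/2}v_j$ for
$|u|\le2br$. Therefore
\begin{equation}\label{eq:shift}
\|X_j(\cdot+u)-X_j\|_*\le\sqrt e\,|u|\,v_j\qquad\text{for }|u|\le2br .
\end{equation}

Fix $i$ and write $d_j=d(i,j)$. Sums over $j$ and $k$ below run over $\N_i^r$.
By Lemma~\ref{lem:race}(III), $y_j(t)=X_j(g_i+\zeta_j)$. Put
\[
D_j=X_j(g_i+\zeta_j)-X_j(g_i),\qquad H_j(g)=\nabla_j\hp_i(X(g)).
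\]
Property (II) of Lemma~\ref{lem:decay} gives
\begin{equation}\label{eq:taylor}
\hp_i(y(t))\ \ge\ \hp_i(X(g_i))+\sum_j\langle H_j(g_i),D_j\rangle
-\frac12\Big(\sum_jw_{ij}\|D_j\|\Big)^2 .
\end{equation}
Condition on $\zeta$ and apply Minkowski's inequality and \eqref{eq:shift}. The
quadratic term satisfies
\begin{equation}\label{eq:second}
\frac12\,\E\Big(\sum_jw_{ij}\|D_j\|\Big)^2
\le2e\,b^2\Big(\sum_jw_{ij}d_jv_j\Big)^2 .
\end{equation}

For the linear term, the independence of $\zeta_j$ and $g_i$ gives
\begin{align*}
\E\langle H_j(g_i),D_j\rangle
&=\E\int_0^{\zeta_j}\!\!\int_0^\infty e^{-g}
  \langle H_j(g),X_j'(g+u)\rangle\,dg\,du\\
&=\E\int_0^{\zeta_j}e^{u}\int_0^\infty e^{-g}
  \langle H_j(g-u),X_j'(g)\rangle\,dg\,du .
\end{align*}
The lower limit of the inner integral can be kept at zero because $X'$ vanishes
below $2br\ge|u|$. If $H_j(g-u)$ is replaced by $H_j(g)$, the expression becomes
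a constant times $\E(e^{\zeta_j}-1)$, which is zero. For $|u|\le2bd_j$, property
(II) and \eqref{eq:shift} give
\[
\|H_j(\cdot-u)-H_j\|_*\le2\sqrt e\,b\,d_j\,w_{ij}\sum_kw_{ik}v_k .
\]
By the Cauchy--Schwarz inequality and $e^u\le e$, it follows that
\begin{equation}\label{eq:first}
\big|\E\langle H_j(g_i),D_j\rangle\big|
\le4e^{3/2}b^2\,w_{ij}d_j^2v_j\sum_kw_{ik}v_k .
\end{equation}
Since $2e+4e^{3/2}<24$, inequalities \eqref{eq:taylor}--\eqref{eq:first} imply
\[
\E\hp_i(y(t))\ \ge\ \E\hp_i(x(t\wedge\tau))
-24b^2\Big(\sum_j\bar w_{ij}v_j\Big)^2 .
\]
Summing over $i$, and using $\|\bar w\|^2\le L$ and \eqref{eq:v}, proves
\eqref{eq:claim}.
\end{proof}

\subsection{Algorithm Design}

Algorithm~\ref{alg} has two stages. All its random choices are independent and
are read from the public seed.

\begin{algorithm}[ht]
\caption{Multiscale Policy Search with Truncated Paths}\label{alg}
\begin{algorithmic}[1]
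\STATE \textbf{Input:} scale $b\in(0,1)$; truncation radius $r$. Set
$\alpha_0=b^2$ and $\mu_0=L$.
\STATE Draw a $b$-race. Each cell $\mathcal C$ chooses $\theta_{\mathcal C}$ to
maximize $\sum_{i\in\mathcal C}\hp_i(\theta_{\mathcal C},
\bar\theta_{\N\setminus\mathcal C})$.
\FOR{level $l=0,1,2,\dots$, as long as $\alpha_l<1$,}
\STATE Set $b_l=2^{l/4}b$ and $\eta_l=2^{1-l/4}\alpha_l$. Draw
$K\in\{0,\dots,l+1\}$ with $\Pr(K=k)\propto2^{-k}$.
\STATE Repeat the following \emph{sweep} $K$ times: draw a $b_l$-race; find,
cell by cell, a path $x$ that attains $\hW_{2\alpha_l,\mu_l}(\theta)$; draw
$S\sim\Exp(2\alpha_l)$; set $\theta\leftarrow x(S)$.
\STATE Set $\alpha_{l+1}=2\alpha_l+\eta_l$ and
$\mu_{l+1}=\mu_l+24Lb_l^2/\eta_l$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Initialization (line 2)}
Each cell ignores the others. This leaves an optimality gap of order $b$ per
agent, but the gradients near cell boundaries can be large.

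\paragraph{Multiscale Refinement (lines 3--7)}
The cells plan over horizons that shrink geometrically from $b^{-2}$ to $1$. The
cell widths also shrink geometrically, so their sum is of order $1/b$. They
shrink more slowly than the square root of the horizon, which makes the losses
in Proposition~\ref{prop:loc} summable.

\section{CONVERGENCE ANALYSIS}

We first analyze the refinement stage. Gradient ascent would need about $b^{-2}$
steps to guarantee the following bound.

\begin{proposition}\label{prop:acc}
Suppose that $14r\sqrt b\le1$. Run lines 3--7 from any $\theta^0$, and let
$\theta^{\rm end}$ be the result. Then $\E\hP(\theta^{\rm end})\ge\hP(\theta^0)$
and, for an absolute constant $C$,
\[
\E\|\hG(\theta^{\rm end})\|^2\le CLb^2\big(\max\hP-\hP(\theta^0)\big).
\]
\end{proposition}

\begin{proof}
In a sweep, the expected increase of $\hP$ is at least $\hW\ge0$. This proves
the first claim.

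We have $\alpha_l\ge2^lb^2$, so $b_l\le\sqrt b$ at every executed level. Since
$\sum_{l\ge0}2^{-l/4}<7$, the executed levels satisfy
\begin{equation}\label{eq:par}
\sum_l2b_lr\le14r\sqrt b\le1,\qquad
\frac{b_l^2}{\eta_l}\le\frac{2^{-l/4}}2,\qquad \mu_{l+1}\le85L .
\end{equation}

We next record a dynamic programming inequality. Follow a path $x$ from $\theta$
until time $u$, and continue optimally from there. For $T\sim\Exp(\alpha)$,
memorylessness gives
\[
W_{\alpha,\mu}(\theta)\ge\E\Gamma_\mu(x,T\wedge u)
+e^{-\alpha u}W_{\alpha,\mu}(x(u)).
\]
Averaging over an independent $u\sim\Exp(\alpha)$ yields
\begin{equation}\label{eq:dp}
W_{\alpha,\mu}(\theta)\ \ge\ J_{2\alpha,\mu}(x)
+\tfrac12\,\E_{S\sim\Exp(2\alpha)}W_{\alpha,\mu}(x(S)).
\end{equation}

Let $\theta^l$ be the parameter at the start of level $l$, and put
$\mathcal W_l=\E W_{\alpha_l,\mu_l}(\theta^l)$. For the analysis, continue the
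sweeps of level $l$ indefinitely, and let $\theta^{l,k}$ be the result of $k$
sweeps. Then $\theta^{l+1}=\theta^{l,K}$. Apply \eqref{eq:dp} to each of the
first $l+2$ sweeps, discard the nonnegative remainder, and use
Proposition~\ref{prop:loc} for the fresh race of each sweep:
\[
\mathcal W_l\ \ge\ \sum_{k=0}^{l+1}2^{-k}\,
\E\hW_{2\alpha_l,\mu_l}(\theta^{l,k})
\ \ge\ 2\,(1-2^{-l-2})\,e^{-2b_lr}\,\mathcal W_{l+1}.
\]
Because $\alpha_{l+1}=2(1+2^{-l/4})\alpha_l$, this reads
\[
\alpha_{l+1}\mathcal W_{l+1}\le
\frac{(1+2^{-l/4})\,e^{2b_lr}}{1-2^{-l-2}}\;\alpha_l\mathcal W_l .
\]
By \eqref{eq:par}, the product of these factors is at most $2e^8$. The final
values $\alpha\ge1$ and $\mu\le85L$ therefore satisfy
\begin{equation}\label{eq:final}
\alpha\,\E W_{\alpha,\mu}(\theta^{\rm end})
\le2e^8b^2\big(\max\hP-\hP(\theta^0)\big).
\end{equation}

It remains to compare $W$ with $\hG$. For any $\theta$, take
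$x(t)=\theta+h(t\wedge1)\hG(\theta)$ with $h=1/(2L+2\mu)\le1$. The projection
inequality $\langle\nabla\hP,\hG\rangle\ge\|\hG\|^2$ and $L$-smoothness give
$\Gamma_\mu(x,t)\ge\frac h2(t\wedge1)\|\hG(\theta)\|^2$. For $\alpha\ge1$, we
have $\E(T\wedge1)=(1-e^{-\alpha})/\alpha\ge1/(2\alpha)$. Hence
\[
\|\hG(\theta)\|^2\le8(L+\mu)\,\alpha W_{\alpha,\mu}(\theta).
\]
Together with \eqref{eq:final}, this proves the second claim.
\end{proof}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:1}--\ref{as:3} hold and let $\epsilon\in(0,1/2)$.
Suppose that the agents have $c\epsilon$-accurate estimates, for a small enough
constant $c$. Then an $R$-local algorithm outputs an $\epsilon$-stationary
policy with
\begin{enumerate}
\item[(I)] $R=\cO(\epsilon^{-1/3}\log(1/\epsilon))$ if the network has
polynomial growth;
\item[(II)] $R=\cO(\epsilon^{-1/3}\log(n/\epsilon))$ in general;
\item[(III)] $R=\cO(\epsilon^{-1}\log(1/\epsilon))$ in general.
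\end{enumerate}
In (I) and (II), the output also satisfies
$\max_\Theta F-\E F(\theta)=\cO(\epsilon^{1/3})$.
\end{theorem}

\begin{proof}
Take $r=\lceil C\log(1/\epsilon)\rceil$, so that Lemma~\ref{lem:trunc} gives
$\|\nabla_j\hP-\nabla_j\Phi\|^2\le\epsilon/4$ for all $j$. Projections are
nonexpansive, so
\begin{equation}\label{eq:err}
\Err(\theta)\le\frac2n\|\hG(\theta)\|^2+\frac\epsilon2 .
\end{equation}
Moreover, $\Phi-\hP$ varies by at most $Cn\sqrt\epsilon$ over $\Theta$.

Part (III) is the usual gradient bound. Run $\cO(1/\epsilon)$ steps of projected
gradient ascent on $\hP$ with step size $1/L$, and output a uniformly random
iterate. The initial gap is $\cO(n)$, and each step has radius $2r$.

For (I) and (II), run Algorithm~\ref{alg} with $b=c_1\epsilon^{1/3}$. For a small
constant $c_1$, we have $14r\sqrt b\le1$.

\emph{Accuracy.} By Lemma~\ref{lem:race}, agents $i$ and $j$ lie in different
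cells of the first race with probability at most $2b\,d(i,j)$. Uniformly on
$\Theta$, the sum of the objectives in line 2 differs from $\hP$ by at most
\[
Y=C\sum_{i,j}w_{ij}\,\mathbf 1\{i\text{ and }j\text{ lie in different cells}\}.
\]
Thus the result $\theta^0$ of line 2 satisfies
$\E[\max\hP-\hP(\theta^0)]\le2\E Y\le Cbn$. Proposition~\ref{prop:acc} gives
\begin{equation}\label{eq:ideal}
\E\|\hG(\theta^{\rm end})\|^2\le Cb^3n,\qquad
\max\hP-\E\hP(\theta^{\rm end})\le Cbn .
\end{equation}

\emph{Locality.} Draw in advance the first race and $l+1$ races for each level
$l$. There are $\cO(\log^2(1/b))$ of them. Fix $\Lambda\ge1$. Call an agent
\emph{far} in a $b'$-race if the owner of its winner is at distance greater than
$\Lambda/b'$. Since $b'\ge b$, Lemma~\ref{lem:race}(I) bounds the probability of
this event by $Ve^{-\Lambda/2}$, where $V=\max_i\sum_ve^{-b\,d(v,i)/2}$.

Suppose that no agent within distance $3\Lambda/b'$ of $i$ is far. Then the cell
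of $i$ lies within distance $\Lambda/b'$ of the owner of its winner. Otherwise,
by Lemma~\ref{lem:race}(II), the cell would contain an agent at distance exactly
$\lfloor\Lambda/b'\rfloor+1$ from that owner. That agent would be far, and within
distance $3\Lambda/b'$ of $i$. The update of $\theta_i$ therefore uses only
parameters and data within distance $2\Lambda/b'+r\le3\Lambda/b'$.

Let $R$ be the sum of $3\Lambda/b'$ over all the races, rounded up. Since
$\sum_l(l+1)2^{-l/4}<\infty$, we have $R=\cO(\Lambda/b)$. If no agent of $\N_i^R$
is far in any race, backward induction over the races shows that
$\theta_i^{\rm end}$ is determined by the seed and the data in $\N_i^R$. Agent
$i$ checks this event from the seed. It outputs $\theta_i^{\rm end}$ if the event
holds, and $\bar\theta_i$ otherwise. The resulting algorithm is $R$-local, and
agent $i$ uses the default with probability at most
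\[
C\log^2(1/b)\,|\N_i^R|\,Ve^{-\Lambda/2}.
\]
We always have $|\N_i^R|,V\le n$, so this is at most $b^3$ for
$\Lambda=C\log(n/\epsilon)$. Under polynomial growth, $|\N_i^R|V$ is polynomial
in $\Lambda/b$, and $\Lambda=C\log(1/\epsilon)$ suffices.

The map $\hG$ is $(2+L)$-Lipschitz, and the gradients $\nabla_j\hP$ and the
diameters of the sets $\Theta_j$ are bounded. Hence the defaults change only the
constants in \eqref{eq:ideal}. Taking $c_1$ small and using \eqref{eq:err}
finishes the proof.
\end{proof}

\begin{remark}[Samples]
The estimates can be obtained from a simulator that samples initial states and
transitions from uniformly random pairs $(s,a)$. Agent $i$ estimates the law of
$s_i'$ given $(s,a)_{\N_i^r}$, which is within $\rho e^{-\beta r}$ of
$\mathbb P_i$. It then takes a nearest admissible kernel, which at most doubles
the error. By Hoeffding's inequality,
$\tO(\epsilon^{-2}\max_iq^{2|\N_i^r|})$ samples suffice with probability
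$1-\epsilon$. For interactions of known finite range, that range replaces $r$,
and the count is $\tO(\epsilon^{-2})$.
\end{remark}

\begin{remark}[Other network objectives]
Propositions~\ref{prop:loc} and \ref{prop:acc} use only the finite range of the
functions $\hp_i$ and property (II) of Lemma~\ref{lem:decay}. They apply to any
sum of uniformly smooth local functions over a product of compact convex sets on
a bounded-degree graph. For convex minimization, a squared gradient norm of
order $(\text{initial gap})/R^2$ after $R$ steps is achieved by accelerated
methods \cite{kim}. Proposition~\ref{prop:acc} obtains this rate, in rounds and
up to logarithms, without convexity.
\end{remark}

\section{LOWER BOUNDS}

Fix any $\gamma\in(0,1)$ and $\kappa\ge0$. All three bounds use the following
construction. Take a bounded-degree graph $\mathcal H$ whose vertices are called
\emph{actors}. Replace each edge $uv$ by a path of length $2\kappa+2$, and call
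its midpoint a \emph{sensor}. Only actors have more than one action, and only
sensors have more than one state. The sensor of $uv$ starts in a null state. Its
next state is $(a_u,a_v)$ with probability $p$, and null otherwise.

No actor observes a sensor, so a policy consists of one mixed action $x_v$ per
actor. The sensor of $uv$ has occupancy
$\frac{\gamma p}{1-\gamma}x_u(a)x_v(a')$ at the state $(a,a')$. Hence $x_u$ and
$x_v$ are linear functions of its occupancy measure, and any smooth term
$\psi(x_u,x_v)$ can be realized as its utility. Bilinear terms can be realized
by linear utilities. A term in $x_v$ alone is assigned to actor $v$, and all
remaining utilities are zero.

Assumption~\ref{as:1} holds for any prescribed $\beta$ and $\rho$ once
$2pe^{\beta(\kappa+1)}\le\rho$. We can therefore satisfy Assumption~\ref{as:3}
as well. Below, an \emph{instance} satisfies Assumptions~\ref{as:1}--\ref{as:3}
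with constants independent of $R$, and its dynamics are known to all agents.

In an $R$-local algorithm, $x_v$ depends only on terms whose actors are within
distance $R$ of $v$ in $\mathcal H$. Sampling trajectories under a deployed
policy can be simulated in $\kappa+1$ rounds, so the bounds also cover on-policy
methods. Finally, write $h_v=\nabla_v\Phi$. For every mixed action $y$, the
projection inequality $\langle h_v-G_v,\,y-x_v-G_v\rangle\le0$ gives
\begin{equation}\label{eq:regret}
\langle h_v,y-x_v\rangle\le(\sqrt2+\|h_v\|)\,\|G_v\|\le C\|G_v\| .
\end{equation}

\subsection{Grids}

\begin{theorem}\label{thm:grid}
Let $R\ge1$, and let the network be a grid of fixed dimension with side length
at least $(2\kappa+2)(R+2)$. For every $R$-local algorithm, there is an instance
with linear utilities on which $\E\Err\ge c/R^3$.
\end{theorem}

\begin{proof}
Take a chain of $m=R+2$ actors with actions $\pm1$ and mean actions $z_k$. For a
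uniformly random sign $\sigma$, held by actor 1, use the objective
\[
\sigma z_1+\sum_{k=1}^{m-1}\Big(1-\frac km\Big)z_kz_{k+1}.
\]
Put $z_0=\sigma$ and $z_{m+1}=0$. The derivative in $z_k$ is
$D_k=(1-\frac{k-1}m)z_{k-1}+(1-\frac km)z_{k+1}$, and
\[
\sqrt2\,\|G_k\|=\big|\operatorname{Proj}_{[-1,1]}(z_k+2D_k)-z_k\big| .
\]
Suppose that $\|G_k\|<1/(4m)$ for all $k$, and by symmetry let $\sigma=1$. If
$z_{k-1}\ge1-\frac1{2m}$, then $D_k\ge\frac1{2m}$. Since
$\min\{2D_k,1-z_k\}<\frac1{2m}$, it follows that $z_k\ge1-\frac1{2m}$. Induction
gives $\sigma z_m>0$.

But $z_m$ is independent of $\sigma$, so this has probability at most $1/2$.
Hence $\E\sum_k\|G_k\|^2\ge1/(32m^2)$.

The grid contains $cn/m$ disjoint copies of the subdivided chain, placed along
parallel lines with all actors on a sublattice of spacing $2\kappa+2$. No actor
observes a sensor, and the two ends of each chain are more than $R$ apart. Give
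all other agents one state and one action, and use independent signs. Then
$\E\Err\ge c/m^3$ on average over the signs, and so for some choice of them.
\end{proof}

\subsection{Expander Networks}

We now hide a good joint action so that no neighborhood reveals it. Agents who
play it give the next layer of agents a constant incentive to follow.

\begin{theorem}\label{thm:exp}
For every $R\ge1$, there is a network with $e^{\cO(R)}$ agents and degree
bounded by an absolute constant, with the following property. For every
$R$-local algorithm, some instance on this network, with linear utilities and at
most $18$ actions per agent, has $\E\Err\ge c/R$.
\end{theorem}

\begin{proof}
Let $D=1034$. Call a connected $D$-regular bipartite graph \emph{Ramanujan} if
its eigenvalues other than $\pm D$ have modulus at most $2\sqrt{D-1}$, which is
less than $D/16$. We use two known results.
\begin{itemize}
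\item Since $1033$ is a prime congruent to $1$ modulo $4$, there is such a graph
$\mathcal B$ with girth greater than $2R+2$ and $e^{\cO(R)}$ vertices \cite{lps}.
\item Every such graph has a two-fold cover that is again Ramanujan \cite{mss}.
\end{itemize}
Let the sides $V_0,V_1$ of $\mathcal B$ have size $N$. Applying the second result
four times gives a Ramanujan $16$-fold cover $\mathcal B'$. Let $A$ and $A'$ be
the neighbor-averaging operators of $\mathcal B$ and $\mathcal B'$.

\emph{The instance.} The disjoint union of $\mathcal B$ and $\mathcal B'$ is a
$17$-fold cover of $\mathcal B$. It gives each vertex $v$ one \emph{planted}
label and $16$ \emph{decoy} labels, and it gives each edge $uv$ a bijection
$\pi_{uv}$ between labels. Independently at each vertex, name the labels
$1,\dots,17$ in a uniformly random order. Let $\ell_v$ be the name of the planted
label.

Put $m=R+2$. The actors are the pairs $(k,v)$ with $1\le k\le m$ and
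$v\in V_{k\bmod2}$. Join $(k,u)$ to $(k+1,v)$ whenever $uv$ is an edge of
$\mathcal B$. The actions are the labels and an idle action $0$. The objective is
\[
\Phi=\frac1D\sum_{(k,u)\sim(k+1,v)}\ \sum_{\ell=1}^{17}
x_{k,u}(\ell)\,x_{k+1,v}(\pi_{uv}\ell)
-\frac12\sum_{k,v}\big(1-x_{k,v}(0)\big)+\sum_{v\in V_1}x_{1,v}(\ell_v).
\]
In layer $k$, let $y_k\in[0,1]^N$ list the probabilities of the planted labels,
and let $z_k\in[0,1]^{16N}$ list those of the decoys. Let $\bar z_k\in[0,1]^N$
list the total decoy probability of each actor. Set $y_0=\mathbf1$,
$y_{m+1}=0$ and $z_0=z_{m+1}=0$. In layer $k$, the payoffs of the actions, that
is, the partial derivatives of $\Phi$, are
\[
0\ \text{(idle)},\qquad A(y_{k-1}+y_{k+1})-\tfrac12\ \text{(planted)},\qquad
A'(z_{k-1}+z_{k+1})-\tfrac12\ \text{(decoys)},
\]
up to a common additive constant. The \emph{regret} of an actor is its best
payoff minus its expected payoff.

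\emph{Small regret forces the planted labels.} Suppose that the average regret
in every layer is at most $e_0=1/256$. Let $\omega=\max_k\|z_k\|_1/N\le1$. Since
$\|z_k\|^2\le\|z_k\|_1$, the spectral bound for $\mathcal B'$ gives
\[
\langle z_k,A'z_{k\pm1}\rangle
\le\frac{(\omega N)^2}{16N}+\frac{\omega N}{16}\le\frac{\omega N}8 .
\]
The best payoff is nonnegative, so the total regret of layer $k$ is at least
$\langle z_k,\frac12\mathbf1-A'(z_{k-1}+z_{k+1})\rangle$. In a layer that attains
$\omega$, this gives $e_0\ge\omega/2-\omega/4$. Thus $\omega\le4e_0$.

We show by induction that $\mathbf1-y_k$ has mean at most $1/8$. This is clear
for $k=0$. Suppose that it holds for $k-1$. Then
$\|\mathbf1-y_{k-1}\|^2\le N/8$. By the spectral bound for $\mathcal B$ and
Chebyshev's inequality, $A(\mathbf1-y_{k-1})>1/4$ for at most a fraction
$8^2\cdot16^{-2}\cdot\frac18=\frac1{32}$ of layer $k$. By Markov's inequality,
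$A(\bar z_{k-1}+\bar z_{k+1})>1/2$ for at most a fraction $4\omega\le16e_0$.

For every other actor $(k,v)$, the planted label pays at least $1/4$, and all
other actions pay at most $0$. Its regret is therefore at least $(1-y_k(v))/4$.
So the mean of $\mathbf1-y_k$ is at most $\frac1{32}+16e_0+4e_0<\frac18$, which
completes the induction. In particular, $y_m$ has mean at least $7/8$.

\emph{The last layer cannot find these labels.} Actor $(m,v)$ sees no utility of
a first-layer actor. The only random data it sees are bijections on edges in the
radius-$R$ ball of $v$ in $\mathcal B$, and this ball is a tree. Given the naming
at $v$, these bijections are independent and uniform, because each is randomized
by the naming at its endpoint farther from $v$. They are therefore independent
of $\ell_v$, and $\E y_m(v)\le1/17$. By Markov's inequality, $y_m$ has mean at
least $7/8$ with probability less than $1/2$.

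So with probability at least $1/2$, some layer has average regret above $e_0$.
By \eqref{eq:regret} and the Cauchy--Schwarz inequality, $\|G\|^2\ge cN$ on that
event. Since $n\le CmN$, we get $\E\Err\ge c/m$ on average over the namings, and
so for some choice of them.
\end{proof}

\subsection{Access through Shadow Rewards}

Algorithm~\ref{alg} uses each $f_i$ as a whole function, whereas the method of
\cite{ying} evaluates one shadow reward $\nabla f_i$ per agent and iteration. For
linear utilities, the two forms of access carry the same information. For
general utilities they do not. The following proof adapts the chain
constructions of \cite{carmon} to a fixed dimension.

\begin{theorem}\label{thm:query}
Let $k_0,R,Q\ge1$ be integers. Suppose that each agent $i$ computes its output
from the seed and at most $Q$ adaptive queries for values and gradients of the
utilities in $\N_i^R$. Then there is an instance on a path, with at most $k_0+1$
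actions per agent, on which
\[
\E\Err\ge\frac{c}{R\,Q^{8/k_0}} .
\]
The constant $c$ and the constants of the instance may depend on $k_0$, but not
on $R$ or $Q$.
\end{theorem}

\begin{proof}
Take a chain of $m=R+2$ actors with $k_0+1$ actions each. Let $p_1,\dots,p_m$ be
independent uniform points of the simplex. Fix a smooth nonincreasing function
$\chi$ with $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[4,\infty)$. For
$\varrho\in(0,1]$, let
\[
\Phi=\varrho^2\big(2-\|x_1-p_1\|^2\big)+\sum_{k=1}^{m-1}\varrho^2\,
\chi\Big(\frac{\|x_k-p_k\|^2}{\varrho^2}\Big)\big(2-\|x_{k+1}-p_{k+1}\|^2\big).
\]
On bounded sets, the first two derivatives of each term are bounded uniformly in
$\varrho$, so Assumption~\ref{as:2} holds.

Suppose that $k=1$ or $\|x_{k-1}-p_{k-1}\|\le\varrho$. Since $\chi$ is
nonincreasing and the simplex has diameter $\sqrt2$,
\[
\langle\nabla_k\Phi,\,p_k-x_k\rangle\ge2\varrho^2\|x_k-p_k\|^2 .
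\]
Apply this and \eqref{eq:regret} to the first $k$ with $\|x_k-p_k\|>\varrho$. We
conclude that $\|x_m-p_m\|>\varrho$ implies $\|G\|^2\ge c\varrho^8$.

Actor $m$ cannot query the first term of $\Phi$. A query to the $k$th term of the
sum returns zero unless its first argument is within $2\varrho$ of $p_k$. Run the
procedure of actor $m$ with all answers set to zero. Its queries and its output
are then independent of $p_1,\dots,p_m$. With probability at least
$1-C(Q+1)\varrho^{k_0}$, none of them comes within $2\varrho$ of the relevant
point. In that case the true run is identical, and $\|x_m-p_m\|>\varrho$.

Taking $\varrho=cQ^{-1/k_0}$ makes this probability at least $1/2$. Since
$n\le Cm$, we get $\E\Err\ge c\varrho^8/m$ on average over the points $p_k$, and
so for some choice of them.
\end{proof}

In particular, if $Q=\cO(\epsilon^{-a})$ for an exponent $a$ that does not depend
on the number of actions, then $\epsilon$-stationarity requires
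$R=\Omega(\epsilon^{-1+8a/k_0})$ for every $k_0$.

\section{CONCLUSIONS}

For MARL with general utilities, the worst-case radius needed for
$\epsilon$-stationarity is $\widetilde\Theta(\epsilon^{-1/3})$ on networks of
polynomial growth. It is $\widetilde\Theta(\epsilon^{-1})$ if the bound must hold
on all bounded-degree networks, independently of their size. In both cases the
upper and lower bounds differ by one factor of $\log(1/\epsilon)$. It remains
open to remove this factor, to find the exact dependence on $n$ between the two
regimes, and to determine whether the faster rate can be reached with short
messages or, for linear utilities, with polynomial computation.

\end{document}
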